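# Forecasting Opinion Dynamics with Products of Random Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

In the SLANT model of De, Valera, Ganguly, Bhattacharya and Gomez-Rodriguez, the users of a social network post noisy versions of their opinions at random times and react to what they read. The central result about the model is a closed formula for the expected future opinions under Poisson posting. Can this formula be read directly off the sequence of messages? We show that it can: each message multiplies the opinion vector by a matrix, and averaging the product gives an exponential series. The proof covers all parameter values, establishes that the expectation exists, and uses no stochastic calculus, moment equation or Laplace transform. We also show that the published extension to self-exciting users is false as stated. We prove it when no self-exciting user lies on a directed cycle of influence, and show that this condition on the network cannot be weakened.

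## 1 Introduction

A model of opinion dynamics becomes a forecasting tool once one can compute what it expects users to think tomorrow, given what they have posted until today. De et al. [4] did this for SLANT, a continuous-time model that has also served as a basis for opinion control [12]. Their main forecasting formula [4, Theorem 2] expresses the expected opinions under Poisson posting through a matrix exponential. They also state an extension to Hawkes posting [4, Theorem 4] and deduce a steady state in each case [4, Theorems 3 and 5].

In this paper, we give an elementary proof of that formula. It rests on two observations: i) up to centered noise, a message acts on the opinions by a matrix that depends only on its *author*; and ii) forgetting acts by a *scalar*, which commutes with these matrices. We can therefore solve the dynamics first and average afterwards. This gives:

I. A short proof of the Poisson formula and its steady state, at full strength. The whole proof of the formula consists of Appendices A and B.

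II. A proof of the Hawkes forecasting equation and its steady state when no self-exciting user lies on a directed cycle, together with a converse.

III. A two-user counterexample to Theorems 4 and 5 of [4]. Those two statements therefore cannot be proved in their published generality.

**Related work.** The proof of the Poisson formula in [4] proceeds by (i) replacing the counting processes with their intensities inside an expected jump integral; (ii) differentiating the resulting integral equation; and (iii) solving the differential equation by a Laplace transform and its inverse. These steps presuppose that the mean is finite, regular and of at most exponential growth. We replace all three with a pathwise identity and one power series, and finiteness follows from a one-line bound.

The ingredients are classical. Averaging products of independent update matrices is standard for gossip algorithms [5], and Frasca et al. [6] apply it to discrete-time opinion dynamics with prejudices. Writing a matrix exponential as a Poisson mixture of powers is Jensen's uniformization [8]. The closest continuous-time work is the theory of multivariate generalized Ornstein–Uhlenbeck processes, whose solution formula [2] and moments [1] have our Eqs. 4 and 9 as elementary counterparts. We use no result from that theory. For self-exciting users, we use the cluster representation of Hawkes and Oakes [7] and, like Jovanović et al. [9], sort tuples of events by the clusters they belong to. Biondi et al. [3] note a related failure of the mean equations to close in a different, cascade-driven opinion model. We know of no earlier correction of the Hawkes statements of [4].

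## 2 Model

We first recall the setting of the analytical forecasts of [4], and then solve the model along each sample path.

**Opinions data.** The set of users $\mathcal V$ is finite. Message $i$ has an author $u_i$, a sentiment $m_i$ and a time $t_i$. We fix the history $\mathcal H_{t_0}$ of messages posted before $t_0$, and $\mathbb E$ always denotes expectation conditional on it. The *schedule* is the list of authors and times of the later messages. We write $e_v$ for the coordinate vectors, and $\|\cdot\|$ for the Euclidean norm and its operator norm.

**Intensity for messages.** User $u$ posts with intensity

$$\lambda_u(t)=\mu_u+b_u\sum_{t_i<t,\;u_i=u}e^{-\nu(t-t_i)},\tag{1}$$

where $\mu_u,b_u\ge0$ and $\nu>0$. The coefficient $b_u$ is called $b_{uu}$ in [4]. We set $B=\operatorname{diag}(b_u)$ and call $u$ *self-exciting* if $b_u>0$. The Poisson case is $B=0$. Almost surely, the message times are distinct, differ from $t_0$, and are finite in number on bounded intervals.

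**Stochastic process for opinion.** Let $a_{vu}\in\mathbb R$ be the influence of $v$ on $u$, and let $A$ be the matrix with $a_{vu}$ in row $u$ and column $v$. Given baseline opinions $\alpha\in\mathbb R^{\mathcal V}$ and a forgetting rate $\omega>0$, the opinion vector is

$$x(t)=\alpha+\sum_{t_i<t}e^{-\omega(t-t_i)}\,m_i\,Ae_{u_i}.\tag{2}$$

In particular, the history determines $x(t_0)$ and $\lambda(t_0)$. The *influence graph* has an edge $v\to u$ whenever $a_{vu}\neq0$.

**Sentiment distribution.** As in [4], sentiments are Gaussian: $m_i=x_{u_i}(t_i)+\varepsilon_i$, where $\varepsilon_i=\sigma_{u_i}Z_i$ and the $Z_i$ are independent standard normal variables. Eq. 1 does not involve sentiments, so the $Z_i$ are independent of the schedule.

**Pathwise solution.** Let $A_v=Ae_ve_v^{\top}$ be the matrix that keeps only column $v$ of $A$. For $t_0\le s\le t$, define

$$R(s,t)=e^{-\omega(t-s)}\prod_{s<t_i<t}(I+A_{u_i}),\tag{3}$$

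where later factors stand on the left and an empty product is $I$. Variation of constants then takes the following form (proven in Appendix A).

**Proposition 1.** *For every $t\ge t_0$,*

$$x(t)=R(t_0,t)\,x(t_0)+\omega\int_{t_0}^{t}R(s,t)\,\alpha\,ds+\sum_{t_0<t_i<t}\varepsilon_i\,R(t_i,t)Ae_{u_i}.\tag{4}$$

## 3 Opinion forecasting

Given the schedule, the last term of Eq. 4 has mean zero. Forecasting thus reduces to averaging $R(s,t)$.

**I. Poisson intensity.** Here, Eq. 3 contains a Poisson number of independent, identically distributed factors. This gives the main theorem (proven in Appendix B).

**Theorem 2.** *Let $B=0$, $\Lambda_1=\operatorname{diag}(\mu)$ and $M=A\Lambda_1-\omega I$. For every history and every $t\ge t_0$, the vector $x(t)$ is integrable and*

$$\mathbb E\,x(t)=e^{M(t-t_0)}x(t_0)+\omega\int_0^{t-t_0}e^{M\tau}\alpha\,d\tau.\tag{5}$$

*If $M$ is invertible, the last term equals $\omega M^{-1}\big(e^{M(t-t_0)}-I\big)\alpha$.*

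The invertible case is exactly [4, Theorem 2]. The steady state of [4, Theorem 3] follows at once (proven in Appendix C).

**Theorem 3.** *If $B=0$ and every eigenvalue of $A\Lambda_1$ has real part less than $\omega$, then*

$$\lim_{t\to\infty}\mathbb E\,x(t)=(I-A\Lambda_1/\omega)^{-1}\alpha.$$

**II. Hawkes intensity.** For general $b_u\ge0$, the mean intensity is (proven in Appendix D)

$$\ell(t):=\mathbb E\,\lambda(t)=e^{(B-\nu I)(t-t_0)}\lambda(t_0)+\nu\int_0^{t-t_0}e^{(B-\nu I)\tau}\mu\,d\tau.\tag{6}$$

Put $\Lambda(t)=\operatorname{diag}(\ell(t))$, and let $z$ solve

$$z'(t)=\big(A\Lambda(t)-\omega I\big)z(t)+\omega\alpha,\qquad z(t_0)=x(t_0).\tag{7}$$

We write $\Phi(t,s)$ for the transition matrix of this linear system.

Theorem 4 of [4] asserts that $\mathbb E\,x(t)=z(t)$ on every network. Its proof treats $x_v(t)$ and $\lambda_v(t)$ as uncorrelated, because the former is built from the messages of $v$'s neighbors and the latter from $v$'s own. Along a cycle, however, a burst of messages by $v$ both raises her intensity and comes back to change her opinion. The correct statement is the following (proven in Appendix E).

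**Theorem 4.**

*(a) If no self-exciting user lies on a directed cycle of the influence graph, then $x(t)$ is integrable and $\mathbb E\,x(t)=z(t)$ for all $t\ge t_0$.*

*(b) Suppose a self-exciting user $v$ lies on a directed cycle, and let $v\to u$. Suppose also that $A\ge0$, $x(t_0)\ge0$, $\alpha>0$ and $\mu>0$ entrywise. Then $\mathbb E\,x_u(t)>z_u(t)$ at every $t>t_0$ for which $x(t)$ is integrable.*

Consequently, for a given influence graph and set of self-exciting users, Eq. 7 gives the forecast for all parameter values if and only if the condition in (a) holds. Under that condition, the published steady state is also correct (proven in Appendix F).

**Theorem 5.** *Assume the condition of Theorem 4(a), and that $b_u<\nu$ for all $u$. If $\Phi(t,t_0)\to0$ as $t\to\infty$, then*

$$\lim_{t\to\infty}\mathbb E\,x(t)=(I-A\Lambda_2/\omega)^{-1}\alpha,\qquad\Lambda_2=\operatorname{diag}\big((I-B/\nu)^{-1}\mu\big).\tag{8}$$

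The exponential decay assumed in [4, Theorem 5] implies our hypothesis on $\Phi$. The condition $b_u<\nu$ is implicit there, since $\Lambda_2$ is obtained as the limit of $\Lambda(t)$.

## 4 A two-user example

We now show that the error caused by a cycle can persist in the long run, even when the system is stable and all means are finite. Take two users who follow each other, with $t_0=0$, an empty history, and

$$A=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\alpha=\mu=\begin{pmatrix}1\\1\end{pmatrix},\qquad b_1=1,\quad b_2=0,\quad\nu=2,\quad\omega=3.$$

Then $\Lambda(t)=\operatorname{diag}(2-e^{-t},1)$, and the right-hand side of Eq. 8 is $(12/7,\,15/7)^{\top}$. The true forecast does not approach this value (proven in Appendix G).

**Proposition 6.** *In this example, $\|\Phi(t,s)\|\le e^{-(t-s)}$ for $0\le s\le t$, and $x(t)$ is integrable for every $t$. Nevertheless,*

$$\liminf_{t\to\infty}\mathbb E\,x_2(t)\ \ge\ \frac{15}{7}+\frac1{75}.$$

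The example satisfies the hypotheses of Theorems 4 and 5 of [4] and violates both conclusions.

## 5 Conclusions

We derived the Poisson forecasting formula of SLANT by averaging a product of independent matrices. Expanding the same product shows that self-excitation can be replaced by its mean rate as long as a self-exciting user's influence cannot return to her. When it can return, Lemma 7 below gives the error as a sum over chains of messages. Evaluating that sum efficiently is a natural next step, since it would give analytical Hawkes forecasts on networks with reciprocal links.

## References

[1] A. Behme. Moments of MGOU processes and positive semidefinite matrix processes. *Journal of Multivariate Analysis*, 111:183–197, 2012.

[2] A. Behme and A. Lindner. Multivariate generalized Ornstein–Uhlenbeck processes. *Stochastic Processes and their Applications*, 122:1487–1518, 2012.

[3] E. Biondi, C. Boldrini, A. Passarella, and M. Conti. From content sharing to opinion shaping: A theoretical framework for cascade-driven opinion dynamics. arXiv:2610.19867, 2026.

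[4] A. De, I. Valera, N. Ganguly, S. Bhattacharya, and M. Gomez-Rodriguez. Learning and forecasting opinion dynamics in social networks. In *NIPS*, 2016. arXiv:1506.05474.

[5] A. G. Dimakis, S. Kar, J. M. F. Moura, M. G. Rabbat, and A. Scaglione. Gossip algorithms for distributed signal processing. arXiv:1003.5309, 2010.

[6] P. Frasca, C. Ravazzi, R. Tempo, and H. Ishii. Gossips and prejudices: Ergodic randomized dynamics in social networks. arXiv:1304.2268, 2013.

[7] A. G. Hawkes and D. Oakes. A cluster process representation of a self-exciting process. *Journal of Applied Probability*, 11:493–503, 1974.

[8] A. Jensen. Markoff chains as an aid in the study of Markoff processes. *Skandinavisk Aktuarietidskrift*, 36:87–91, 1953.

[9] S. Jovanović, J. Hertz, and S. Rotter. Cumulants of Hawkes point processes. arXiv:1409.5353, 2014.

[10] J. F. C. Kingman. *Poisson Processes*. Oxford University Press, 1993.

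[11] N. Privault. Recursive computation of the Hawkes cumulants. arXiv:2012.07256, 2020.

[12] Y. Wang, E. Theodorou, A. Verma, and L. Song. A stochastic differential equation framework for guiding online user activities in closed loop. In *AISTATS*, 2018.

## A Proof of Proposition 1

Both sides of Eq. 4 start at $x(t_0)$. Between messages, both solve $y'=\omega(\alpha-y)$: the left side by Eq. 2, and the right side because $\partial_tR=-\omega R$ and $R(t,t)=I$.

At message $i$, both jump from their current value $y$ to $(I+A_{u_i})y+\varepsilon_iAe_{u_i}$. On the left, this is because $m_iAe_{u_i}=A_{u_i}x(t_i)+\varepsilon_iAe_{u_i}$. On the right, every $R$ gains the left factor $I+A_{u_i}$ and the sum gains one term. Hence the two sides agree. ∎

## B Proof of Theorem 2

Let $r=\sum_u\mu_u$, and suppose $r>0$. By superposition of Poisson processes [10], the message times form a Poisson process of rate $r$, and the authors are independent of the times and of each other, each equal to $u$ with probability $\mu_u/r$. The factors in Eq. 3 are therefore independent with mean $I+A\Lambda_1/r$. With $\tau=t-s$,

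$$\mathbb E\,R(s,t)=e^{-\omega\tau}\sum_{k\ge0}e^{-r\tau}\frac{(r\tau)^k}{k!}\Big(I+\frac{A\Lambda_1}{r}\Big)^{k}=e^{M\tau}.\tag{9}$$

If $r=0$, there are no messages and $R(s,t)=e^{M\tau}$ directly.

Now take expectations in Eq. 4. The noise sum has mean zero given the schedule, and Eq. 9 turns the other two terms into Eq. 5.

To justify this, let $K$ be the number of messages in $(t_0,t)$ and let $c=1+\|A\|$. Every $R$ has norm at most $c^K$, the noise sum has $K$ terms, and $\mathbb E[(1+K)c^K]<\infty$ because $K$ is Poisson. So all terms are integrable and Fubini's theorem applies. ∎

## C Proof of Theorem 3

All eigenvalues of $M$ have negative real part, so $M$ is invertible and $e^{M\tau}\to0$. Hence Eq. 5 tends to $-\omega M^{-1}\alpha=(I-A\Lambda_1/\omega)^{-1}\alpha$. ∎

## D Auxiliary results for Hawkes intensities

**Cascades.** We use the cluster representation ([7]; see [11] for a time-dependent root rate). Put

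$$h_u(t)=\mu_u+(\lambda_u(t_0)-\mu_u)e^{-\nu(t-t_0)},$$

which is the part of Eq. 1 determined by the history. The representation states that the schedule can be generated as follows. Independently, each user $u$ posts *roots* after $t_0$ according to a Poisson process of rate $h_u$. Each of her new messages, posted at a time $s$, independently has *children*, also by $u$, according to a Poisson process of rate $b_ue^{-\nu(t-s)}$ on $t>s$. A *cascade* is a root together with all its descendants.

**Proof of Eq. 6.** Generation $0$ of user $u$ has mean density $h_u\le\lambda_u(t_0)$. The mean density of each further generation is obtained by convolution with $b_ue^{-\nu\,\cdot}$, so that of generation $j$ is at most $\lambda_u(t_0)\,(b_u(t-t_0))^j/j!$. Summing over $j$, her messages have a continuous mean density $\ell_u$, which satisfies

$$\ell_u(t)=h_u(t)+b_u\int_{t_0}^te^{-\nu(t-s)}\ell_u(s)\,ds.$$

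By Eq. 1, the right-hand side is $\mathbb E\,\lambda_u(t)$. Differentiating gives $\ell_u'=(b_u-\nu)\ell_u+\nu\mu_u$ with $\ell_u(t_0)=\lambda_u(t_0)$, and Eq. 6 follows. ∎

**Chains.** Fix $t>t_0$. A *chain* $c$ is a set of messages in $(t_0,t)$, listed in order of time. If its authors are $v_1,\dots,v_k$, its *weight* is

$$w_c=A_{v_k}\cdots A_{v_1}=a_{v_1v_2}\cdots a_{v_{k-1}v_k}\;Ae_{v_k}e_{v_1}^{\top},\tag{10}$$

and $s_c$ denotes the time of its first message. For the empty chain, $w_c=I$ and $s_c=t$. A chain is an *echo* if two of its messages belong to the same cascade, and is *clean* otherwise. Finally, let

$$f(s)=\alpha+e^{-\omega(s-t_0)}\big(x(t_0)-\alpha\big).$$

**Lemma 7.** *If $\mathbb E\sum_{c\text{ echo}}\|w_c\|<\infty$, then $x(t)$ is integrable. Whenever $x(t)$ is integrable,*

$$\mathbb E\,x(t)=z(t)+\mathbb E\sum_{c\text{ echo}}e^{-\omega(t-s_c)}\,w_c\,f(s_c).\tag{11}$$

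**Proof.** The number $n$ of cascades rooted before $t$ is Poisson, with mean $\rho$ say. Given $n$, these cascades, listed in random order, are independent with a common law that does not depend on $n$. Let $\pi$ be the mean measure of one of them on $\mathcal V\times(t_0,t)$. Then $\rho\pi$ is the mean measure of all messages, so it has density $\ell_v(s)$.

A clean chain of length $k$ consists of an ordered choice of $k$ distinct cascades and one message from each, at increasing times. Since $\mathbb E[n(n-1)\cdots(n-k+1)]=\rho^k$, these chains have mean density $\ell_{v_1}(s_1)\cdots\ell_{v_k}(s_k)$ on $s_1<\dots<s_k$. Hence, with $K$ the number of messages in $(t_0,t)$,

$$\mathbb E\sum_{c\text{ clean}}\|w_c\|\le\sum_{k\ge0}\frac{(\|A\|\,\mathbb EK)^k}{k!}<\infty.$$

Using $\sum_v\ell_v(s)A_v=A\Lambda(s)$, we also obtain, for $t_0\le s<t$,

$$\mathbb E\sum_{c\text{ clean},\;s_c>s}w_c=\sum_{k\ge0}\ \int_{s<s_1<\dots<s_k<t}A\Lambda(s_k)\cdots A\Lambda(s_1)\,ds_1\cdots ds_k=e^{\omega(t-s)}\Phi(t,s).\tag{12}$$

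The last equality holds because the series is the Picard (Peano–Baker) series for $Y'=A\Lambda(t)Y$, $Y(s)=I$.

Expanding the product in Eq. 3 gives

$$R(s,t)=e^{-\omega(t-s)}\sum_{c:\;s_c>s}w_c.\tag{13}$$

Let $S=\sum_c\|w_c\|$, so that $\|R(s,t)\|\le S$. The expansion of $R(t_i,t)Ae_{u_i}=R(t_i,t)A_{u_i}e_{u_i}$ runs over the chains that start with message $i$, so $\sum_i\|R(t_i,t)Ae_{u_i}\|\le S$ as well. The first hypothesis of the lemma gives $\mathbb ES<\infty$, and then every term of Eq. 4 is integrable.

Now suppose $x(t)$ is integrable. Conditioning on the schedule removes the noise sum from Eq. 4. Substitute Eq. 13 into the other two terms. By Eq. 12, the clean chains contribute in expectation

$$\Phi(t,t_0)x(t_0)+\omega\int_{t_0}^t\Phi(t,s)\alpha\,ds=z(t).$$

Each echo $c$ contributes

$$w_c\Big(e^{-\omega(t-t_0)}x(t_0)+\omega\int_{t_0}^{s_c}e^{-\omega(t-s)}\alpha\,ds\Big)=e^{-\omega(t-s_c)}w_cf(s_c).$$

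This proves Eq. 11. ∎

## E Proof of Theorem 4

(a) By Eq. 10, the authors of a chain of nonzero weight form a walk in the influence graph. An echo contains two messages by the same self-exciting user, so an echo of nonzero weight would place her on a directed cycle. Thus every echo has weight zero, and Lemma 7 gives both claims.

(b) All weights are entrywise nonnegative, and $f(s)>0$ for $s>t_0$. So every echo term in Eq. 11 is nonnegative. Let $v=v_1\to\dots\to v_p\to v$ be the cycle. With positive probability, the interval $(t_0,t)$ contains roots by $v_1,\dots,v_p$ in this order, followed by a child of the first root. These messages form an echo whose weight is a positive multiple of $Ae_ve_v^{\top}$. Since $a_{vu}>0$, it contributes a positive amount to coordinate $u$. ∎

## F Proof of Theorem 5

By Theorem 4(a), it suffices to find the limit of $z$. Eq. 6 gives $\Lambda(t)\to\Lambda_2$.

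Order the strongly connected components of the influence graph so that $A\Lambda(t)-\omega I$ is block lower triangular. The diagonal block $D_C$ of each component $C$ is constant in time. Indeed, either all users of $C$ lie on cycles, in which case $\ell_u\equiv\mu_u$ on $C$, or $C$ is a single user with $a_{uu}=0$. The diagonal blocks of $\Phi(t,t_0)$ are therefore $e^{D_C(t-t_0)}$. They tend to zero, so all eigenvalues of each $D_C$ have negative real part.

On block $C$, Eq. 7 reads $z_C'=D_Cz_C+g_C(t)$, where $g_C$ involves only $\alpha$, $\Lambda(t)$ and earlier blocks of $z$. If those blocks converge, so does $g_C$, and dominated convergence gives

$$z_C(t)=e^{D_C(t-t_0)}z_C(t_0)+\int_0^{t-t_0}e^{D_C\tau}g_C(t-\tau)\,d\tau\ \longrightarrow\ -D_C^{-1}g_C(\infty).$$

By induction, $z$ converges to a solution of $(A\Lambda_2-\omega I)z_\infty+\omega\alpha=0$. This matrix is invertible because its diagonal blocks are the $D_C$, and Eq. 8 follows. ∎

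## G Proof of Proposition 6

**Stability.** Since $\|A\Lambda(t)\|\le2$, the series in Eq. 12 gives $\|\Phi(t,s)\|\le e^{-3(t-s)}e^{2(t-s)}=e^{-(t-s)}$. Let $z_\infty=(12/7,\,15/7)^{\top}$. The difference $d=z-z_\infty$ solves

$$d'=(A\Lambda(t)-3I)d+A(\Lambda(t)-\Lambda_2)z_\infty.$$

The forcing term is $O(e^{-t})$, so $d(t)=O((1+t)e^{-t})$ and $z_2(t)\to15/7$.

**Integrability.** Here $A_1=e_2e_1^{\top}$ and $A_2=e_1e_2^{\top}$. A chain thus has $\|w_c\|=1$ if its authors alternate, and $w_c=0$ otherwise. Condition on the $N$ messages of user 1 in $(0,t)$, and choose $k\ge1$ of them. An alternating chain through exactly these $k$ has one message of user 2 in each of the $k-1$ inner gaps, and at most one in each of the two outer gaps.

User 2 posts as an independent Poisson process of rate one. The inner gaps have total length at most $t$, so the product of their lengths is at most $t^{k-1}/(k-1)!$, which is at most $\delta^{k-1}e^{t/\delta}$ for every $\delta>0$. Every echo involves user 1, so the conditional mean of $\sum_{c\text{ echo}}\|w_c\|$ is at most

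$$(1+t)^2\sum_{k\ge1}\binom Nk\delta^{k-1}e^{t/\delta}\ \le\ (1+t)^2\,\delta^{-1}e^{t/\delta}\,(1+\delta)^N.$$

After $j$ messages, user 1 has intensity at most $1+j$. Hence $N+1$ is stochastically dominated by a rate-one Yule process at time $t$, which is geometrically distributed. Thus $\mathbb E(1+\delta)^N<\infty$ for small $\delta$, and $x(t)$ is integrable by Lemma 7.

**The gap.** All echo terms in Eq. 11 are nonnegative, and $f\equiv(1,1)^{\top}$. Keep only the echoes that consist of a root of user 1 at time $s_1$, a message of user 2 at $s_2$, and a child of that root at $s_3$, where $s_1<s_2<s_3$. They have weight $A_1A_2A_1=e_2e_1^{\top}$ and mean density $e^{-2(s_3-s_1)}$. Therefore

$$\mathbb E\,x_2(t)-z_2(t)\ \ge\ \int_{0<s_1<s_2<s_3<t}e^{-3(t-s_1)}e^{-2(s_3-s_1)}\,ds_1\,ds_2\,ds_3.$$

In the variables $p=s_2-s_1$, $q=s_3-s_2$ and $\tau=t-s_3$, this is the integral of $e^{-5p-5q-3\tau}$ over $p,q,\tau>0$ with $p+q+\tau<t$. It tends to $1/75$ as $t\to\infty$. ∎
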